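# On Error Rates and Provably Few Steps of Deterministic Sampling with Latent Diffusion Transformers (DiTs)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the accuracy and the cost of sampling from a latent Diffusion Transformer (DiT) depend on its sequence length $L$. We treat the standard architecture, with softmax attention, layer normalization and an analytic activation such as GELU, and we assume nothing about the data. Statistically, we prove that an $L^2$ score error $\epsilon$ gives total variation error at most $\mathrm{polylog}(L/\delta)\,\epsilon+\delta$ for the unmodified probability flow ODE. No Jacobian accuracy, Lipschitz assumption or corrector step is needed. Computationally, a deterministic solver attains this error with $O(\log^7(L/\delta))$ forward passes. The constants depend on the depth, width, weight bound and early stopping time, but not on $L$. Earlier general guarantees for this sampler lose powers of the dimension in both quantities. It follows that a complete sample costs $L^{2+o(1)}$ time, which is optimal under SETH, and $L^{1+o(1)}$ time below the known norm threshold for fast attention. The error bound is false for ReLU networks, even with four hidden units.

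## 1 Introduction

We ask whether a diffusion transformer that has learned the score also generates accurately and quickly. Hu, Wu, Song and Liu [1] approach this question from two sides. They bound the $L^2$ score error of a trained latent DiT, and they determine when one forward pass takes almost-linear time. Between these results and a generated sample lies the sampler. Deployed DiTs commonly use a deterministic one, the probability flow ODE [2].

Existing theory is pessimistic about this sampler. For a general score estimate, a small $L^2$ error does not control its total variation error at all [3]. Known guarantees either assume that the Jacobian of the score is also learned [3], or use smoothness of the network and lose a square root of the error [4, 5]. Both routes lose powers of the dimension.

> **Question 1.** Does the score-matching loss of a DiT control the error of its deterministic sampler, without a polynomial loss in $L$?

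The number of steps is a second obstacle. With black-box access to accurate scores in dimension $N$, every sampler needs $\widetilde\Omega(\sqrt N)$ evaluations in the worst case [6]. For a DiT we have $N\ge L$. So fast forward passes do not by themselves give fast generation.

> **Question 2.** How many forward passes does a DiT need, and what does a complete sample cost?

**Contributions.** We answer both questions by using the architecture instead of assumptions on the data.

- **Regularity of DiTs.** A DiT extends to a bounded holomorphic map when all of its input coordinates receive small imaginary parts at once. The permitted size does not depend on $L$ (Proposition 3.1).
- **Score Accuracy Suffices.** For every such network and every data distribution, the probability flow ODE amplifies the score error by only a polylogarithmic factor (Theorem 3.1). This is our main result. With ReLU, the amplification can be $L^{1-o(1)}$ (Proposition 3.2).
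- **Polylogarithmically Many Steps.** A deterministic solver achieves the same error with polylogarithmically many forward passes (Theorem 4.1). The inference exponents of [1] therefore extend to the whole generation (Proposition 4.1).

The table compares total variation guarantees in dimension $N$, with discretization error $\delta$. It omits logarithms and regularity constants.

| Work | Sampler | Main hypothesis besides score error $\epsilon$ | Error | Evaluations |
|---|---|---|---|---|
| [3] | deterministic | Jacobian error $\epsilon_J$ | $\sqrt N\epsilon+N\epsilon_J$ | $N/\delta+N^2$ |
| [4] | deterministic, order $p$ | compact support, smooth network | $N^{3/4}\sqrt\epsilon$ | $N(N/\delta)^{1/p}$ |
| [7] | random corrector | Lipschitz scores | $\epsilon$ | $\sqrt N/\delta$ |
| This paper | deterministic | the network is a DiT | $\epsilon$ | $1$ |

**Organization.** Section 2 sets up the sampler and the network. Sections 3 and 4 give the statistical and computational results, and Section 5 discusses their scope. Related works and all proofs are in the appendix.

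**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. We write $\|\cdot\|_\infty$ for the largest modulus of an entry and $\|\cdot\|_{\rm op}$ for the spectral norm. The standard Gaussian law is $\gamma$, the variable $Z$ has law $\gamma$, and $\|\cdot\|_\gamma$ is the $L^2(\gamma)$ norm. For a vector field $v$, $\nabla v$ is its Jacobian and $\operatorname{curl}v=\nabla v-(\nabla v)^\top$. The pushforward of $P$ under $\Phi$ is $\Phi_\sharp P$.

## 2 Background

### 2.1 Score Matching and the Probability Flow ODE

Let $x_0\sim P_0$ on $\mathbb R^N$. The forward process $dx_t=-\frac12x_t\,dt+dB_t$ satisfies
$$x_t\overset{d}{=}\beta(t)x_0+\sqrt{\sigma(t)}\,Z,\qquad \beta(t)=e^{-t/2},\quad \sigma(t)=1-e^{-t}.$$
Let $P_t$ be its law, $p_t$ its density and $s(\cdot,t)=\nabla\log p_t$ its score. Fix an early stopping time $T_0\in(0,1]$ and a terminal time $T$. As in [1], the score network is built from a denoiser $f$:
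$$s_W(x,t)=\frac{f(x,t)-x}{\sigma(t)}.\tag{2.1}$$
Its score error $\epsilon$ is defined by
$$\epsilon^2=\int_{T_0}^T\epsilon_t^2\,dt,\qquad \epsilon_t^2=\mathbb E\|s_W(x_t,t)-s(x_t,t)\|^2 .$$
The deterministic sampler draws $y_T\sim\gamma$ and solves
$$\frac{dy_t}{dt}=v_W(y_t,t),\qquad v_W(x,t)=-\tfrac12\big(x+s_W(x,t)\big)\tag{2.2}$$
backward from $T$ to $T_0$. We write $\widehat P_{T_0}$ for the law of $y_{T_0}$.

### 2.2 Score Network and Transformers

We use the block structure of Peebles and Xie [8], and identify $\mathbb R^{d_0}$ with $\mathbb R^{d\times L}$, where $d_0=dL$. For $v\in\mathbb R^m$ let
$$\mathrm{LN}(v)=v'\big/\sqrt{\epsilon_{\rm LN}+v'^\top v'/m},$$
where $v'$ is $v$ minus its mean (LayerNorm) or $v$ itself (RMSNorm). For $H\in\mathbb R^{m\times L}$, let $\bar H$ be obtained by applying LN to each column and appending a row of ones.

**Definition 2.1 (DiT Class $\mathcal T(K,\Gamma)$).** Let $K\ge1$ and $\Gamma\ge2$. A network $f_{\mathcal T}(X,t)$ in this class sets $H=W_{\rm in}X+E$ and then applies $K$ blocks of the form
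$$H\leftarrow H+\sum_a W_O^aW_V^a\bar H\,\mathrm{Softmax}\big((W_K^a\bar H)^\top W_Q^a\bar H\big),\qquad H\leftarrow H+W_2\,\phi(W_1\bar H)+b\mathbf 1^\top .$$
It outputs $W_{\rm out}\bar H\in\mathbb R^{d\times L}$. We require the following.

- All widths, the number of heads, $1/\epsilon_{\rm LN}$ and the moduli of all weights are at most $\Gamma$. The real matrix $E$, which holds positions and conditioning, is arbitrary.
- Weights other than $W_{\rm in}$ may depend on $t$. They extend holomorphically, with the same bound, to the complex $1/\Gamma$-neighborhood of $[T_0,T]$.
- The activation $\phi$ is real on $\mathbb R$, and is holomorphic with $|\phi(z)|\le\Gamma(1+|z|)$ for $|\operatorname{Im}z|<1/\Gamma$.

GELU and SiLU qualify. So does adaptive layer normalization driven by a sinusoidal time embedding and a SiLU network, because its scales, shifts and gates can be absorbed into the weights.

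A *latent* DiT on $\mathbb R^D$ uses (2.1) with $f(x,t)=W_Bf_{\mathcal T}(W_B^\top x,t)$, where $W_B\in\mathbb R^{D\times d_0}$ has orthonormal columns [1].

## 3 Error Rates of Deterministic Sampling without Data Assumptions

### 3.1 Regularity of DiT Score Networks

Our analysis uses a single property of the architecture. Let
$$\Omega_\rho=\{(x,t)\in\mathbb C^N\times\mathbb C:\ \|\operatorname{Im}x\|_\infty<\rho,\ \operatorname{dist}(t,[T_0,T])<\rho\}.$$

**Definition 3.1 (Regular Denoiser).** Let $\kappa\ge1$. A map $f:\mathbb R^N\times[T_0,T]\to\mathbb R^N$ is *$\kappa$-regular* if it extends holomorphically to $\Omega_{1/\kappa}$ with $\|f\|_\infty\le\kappa$.

**Proposition 3.1 (DiTs Are Regular).** Every network in $\mathcal T(K,\Gamma)$ is $\kappa$-regular with $\kappa=\Gamma^{O(K)}$, for every $L$.

*Proof.* See Appendix C.1. ∎

Regularity does not give a Euclidean Lipschitz constant independent of $L$. If all tokens copy information from one token, that constant can have order $\sqrt L$.

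### 3.2 Distribution Estimation by the Probability Flow ODE

Fix $\delta\in(0,1)$. From now on we assume and set
$$T\ge2\log(10\kappa\sqrt N/\delta),\qquad k=\lceil C_0(\kappa+1/T_0+T)\rceil ,\tag{3.1}$$
where $C_0$ is a large absolute constant. For fixed $\kappa$ and $T_0$, the smallest admissible $T$ gives $k=O(\log(2N/\delta))$.

**Theorem 3.1 (Score Accuracy Suffices).** There are absolute constants $C_0,C$ such that, for every probability measure $P_0$ on $\mathbb R^N$ and every $\kappa$-regular $f$,
$$\mathsf{TV}(\widehat P_{T_0},P_{T_0})\le k^C\epsilon+\delta .$$

*Proof Sketch.* Let $u=s_W-s$. The error of a flow is governed by $\operatorname{div}(p_tu)$, so we must bound $\nabla u$ by $u$. At a small noise scale, the network is close to a polynomial of degree $k$ in the Gaussian noise. Derivatives of such polynomials obey bounds that do not involve $N$. The true score need not be such a polynomial, and we get around this in three steps.

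1. The true score is a gradient, so an accurate network has a nearly symmetric Jacobian. Regularity bounds the row sums of this Jacobian. Together these facts bound its spectral norm, outside an event of probability about $k^{O(1)}\epsilon^2$. We remove that event by conditioning the data.
2. The true score solves a parabolic equation. Let $\mathcal R$ be the residual of the network in that equation. An energy estimate bounds $\|\nabla u\|^2$ by $\|u\|^2+\|u\|\|\mathcal R\|$.
3. The residual depends only on the network, so it is also close to a polynomial. Testing the equation against $\mathcal R$ itself bounds $\|\mathcal R\|$ by $\|u\|+\|\nabla u\|$, which closes the estimate.

Appendices C.2 and C.3 contain the details. ∎

**Corollary 3.1.1 (Latent DiTs).** For a latent DiT with $f_{\mathcal T}\in\mathcal T(K,\Gamma)$ and any data law on $\mathbb R^D$, the bound of Theorem 3.1 holds with $\kappa=\Gamma^{O(K)}$ and $N=D$. For the laws of the latent variable $W_B^\top x$, it holds with $N=dL$.

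*Proof.* Complete the columns of $W_B$ to an orthonormal basis. In this basis the denoiser is $(f_{\mathcal T},0)$, which is $\kappa$-regular. For the second claim, the score of $W_B^\top x_t$ is $\mathbb E[W_B^\top s(x_t,t)\mid W_B^\top x_t]$. By Jensen's inequality, the latent score error is at most $\epsilon$. ∎

**Remark 3.1 (Comparing with Existing Works).** Huang, Huang and Lin [4, 5] also replace Jacobian accuracy by smoothness of the network. Their bounds have the form $\mathrm{poly}(N)\sqrt\epsilon$, while the experiments in [4] show an error linear in $\epsilon$. Taking $\delta=\epsilon$ in Theorem 3.1 proves the linear rate for DiTs up to logarithms, and removes the power of $N$. We also need none of the subspace, tail and Lipschitz assumptions on the data used in [1].

**Remark 3.2 (Other Parametrizations).** Noise prediction uses $s_W=-f/\sqrt\sigma$, and velocity prediction uses $s_W=-x-\beta f/\sqrt\sigma$. Theorems 3.1 and 4.1 hold for both if $\|x_0\|_\infty\le\kappa$ almost surely. The form (2.1) enters only through (C.1), which still holds, and Lemma C.1, whose conclusions then follow from the bound on $x_0$.

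### 3.3 Limits with ReLU Activations

The analysis in [1] models the activation by ReLU. For deterministic sampling this changes the answer.

**Proposition 3.2 (Failure for ReLU).** Let $N=L$, $T_0=1$, $T\ge3$, and let $P_0$ be the point mass at $0$. There is a bounded $1$-Lipschitz denoiser, computed token by token by four ReLU units with weights of modulus at most $2$, such that as $L\to\infty$,
$$\epsilon=O\big(\sqrt T\,(\log L)^{3/2}/L\big)\qquad\text{and}\qquad\mathsf{TV}(\widehat P_{T_0},P_{T_0})\to1 .$$

*Proof.* See Appendix C.4. ∎

## 4 Provably Efficient Generation

### 4.1 Number of Forward Passes

We solve (2.2) by Picard iteration with polynomial interpolation, following Lee, Song and Vempala [9].

**Definition 4.1 (Collocation Sampler).** Split $[T_0,T]$ into equal steps of length $\mu\in[k^{-4}/2,k^{-4}]$. Let $\mathcal I$ denote polynomial interpolation at the $k$ Chebyshev nodes of $[0,1]$. One step from $(x,t)$ sets $y^0\equiv x$ and computes
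$$y^{j+1}(\theta)=x-\mu\int_0^\theta\mathcal I\big[\theta'\mapsto v_W(y^j(\theta'),t-\mu\theta')\big],\qquad j=0,\dots,k-1 .$$
It returns $\Psi_t(x)=y^k(1)$. The sampler composes these steps, starting from $\gamma$ at time $T$.

**Theorem 4.1 (Polylogarithmically Many Passes).** In the setting of Theorem 3.1, the following hold.

1. The collocation sampler evaluates $f$ at most $k^7$ times. Its output law is within $k^C\epsilon+\delta$ of $P_{T_0}$ in total variation.
2. Let $\nu=\delta/(k^7\sqrt N)$. The same bound holds when each evaluation of $f$ has entrywise error at most $\nu^2$, provided that independent $\mathcal N(0,\nu^2I)$ noise is added after each step.

*Proof Sketch.* Regularity makes trajectories analytic in time, with a radius that does not shrink polynomially in $N$. Each step therefore matches the exact flow up to an exponentially small error. This holds for complex inputs too, so the Jacobians also match. We convert the error into total variation after every step, which prevents later steps from amplifying it. See Appendix D.1. ∎

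**Remark 4.1 (Comparing with Existing Works).** The lower bound of [6] allows arbitrary accurate score oracles. Theorem 4.1 shows that no polynomial lower bound survives when the oracle is a DiT of fixed size and $T_0$ is fixed.

### 4.2 Computational Limits of Generation

We count arithmetic operations in the latent space and assume that the weights at a given time are available at cost $L^{o(1)}$. Decoding is a single further linear operation.

**Proposition 4.1 (Cost of a Complete Sample).** Let $K=O(1)$ and $\delta=1/\mathrm{poly}(L)$, and let $\Gamma$, $T$ and $1/T_0$ be $L^{o(1)}$.

1. A sample with total variation error $L^{o(1)}\epsilon+\delta$ can be generated in $L^{2+o(1)}$ time.
2. Suppose each head has dimension $m_0=O(\log L)$ and logits $\mathsf q_i^\top\mathsf k_j/m_0$. Suppose also that, on all inputs to its layer, its queries, keys and values have entries bounded by $B=o(\sqrt{\log L})$. Then $L^{1+o(1)}$ time suffices.
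3. Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. For every $q>0$ there is $c$ such that no $O(L^{2-q})$-time algorithm, given the network, samples $P_{T_0}$ within total variation $1/4$. This holds even for $K=1$, $T_0=1$, $\Gamma\le c\log L$ and $\epsilon=0$.

*Proof.* See Appendix D.2. ∎

## 5 Discussion and Concluding Remarks

For a DiT, the score-matching loss controls the deterministic sampler, and a whole sample costs about as much as one forward pass. Both statements hold up to polylogarithmic factors in the sequence length.

**Practical Guidance.** At a fixed model size, the number of solver steps need only grow polylogarithmically with the number of tokens. With a smooth activation, extra losses on the Jacobian are not needed for a guarantee at this scale.

**Limitations and Future Direction.** The general bound $\kappa=\Gamma^{O(K)}$ is exponential in depth, although the theorems use only the regularity of the whole network. We have not optimized the powers of $k$, so the results describe scaling and do not give practical step counts. The error $\epsilon$ is summed over tokens and integrated over continuous time, and we do not prove that training makes it small. The dependence on $1/T_0$ is polynomial. The optimal powers of $k$ remain open.

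---

# Appendix

## A Related Works

**Deterministic Samplers.** The closest works are [3, 4, 5]. Bounding total variation through $\operatorname{div}(p_tu)$ is the starting point of [4], which then estimates $\nabla u$ by Gagliardo–Nirenberg interpolation. Proposition 3.2 is a Lipschitz, fixed-size counterpart of a discontinuous example in [3]. The residual of the score equation appears as a training penalty in [10] and as a hypothesis in [11]. We show that, for regular networks, score accuracy makes it small.

**Step Complexity.** Gatmiry, Chen and Salim [12] apply collocation to diffusion sampling. Their step count is polylogarithmic in $1/\delta$ and quadratic in the Euclidean radius of the data, hence of order $N$ when all entries have constant size. Chen, Chewi, Daskalakis and Rakhlin [13] give a stochastic sampler with polylogarithmic dependence on $1/\delta$. Its cost scales with the intrinsic dimension, or with a Frobenius-norm Lipschitz constant. For the general oracle model, see [6] and the later works [14, 15].

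**Transformers.** Edelman et al. [16] use real Lipschitz bounds for attention that do not depend on $L$, and Proposition 3.1 is a complex analogue. Part 2 of Proposition 4.1 calls the algorithm of Alman and Song [17], as does [1]. Part 3 adapts the usual reduction from Orthogonal Vectors to attention [18].

## B Supplementary Theoretical Background

We use five standard facts. For the first four, see [19, 20].

**(F1) Hermite expansion.** A vector-valued polynomial $Q$ of degree at most $k$ satisfies $\|\nabla Q\|_\gamma\le\sqrt k\|Q\|_\gamma$ and $\|(\Delta-z\cdot\nabla)Q\|_\gamma\le k\|Q\|_\gamma$. Let $\Pi_k$ be the orthogonal projection onto such polynomials. If $\varphi$ is smooth and $\nabla\varphi\in L^2(\gamma)$, then $\varphi\in L^2(\gamma)$ and $\Pi_k\nabla\varphi=\nabla\Pi_{k+1}\varphi$.

**(F2) Gaussian divergence.** Smooth vector fields satisfy $\|\operatorname{div}v-z\cdot v\|_\gamma^2\le\|v\|_\gamma^2+\|\nabla v\|_\gamma^2$.

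**(F3) Isoperimetry.** If $S$ is closed and $\gamma(S)\ge1/2$, then $\Pr(\operatorname{dist}(Z,S)>r)\le e^{-r^2/2}$.

**(F4) Entropy dissipation.** If $q_t$ and $p_t$ both evolve by the forward process and $0<a<b$, then
$$\int_a^b\mathbb E_{q_t}\|\nabla\log q_t-\nabla\log p_t\|^2dt\le2\,\mathsf{KL}(q_a\|p_a).$$

**(F5) Markov's polynomial inequality.** Let $Q$ be a polynomial of degree at most $k$ on $[-1,1]$ with values in a Hilbert space, and let $M=\max\|Q\|$. The scalar inequality, applied to $\langle Q,v\rangle$, gives $\|Q'\|\le k^2M$. Hence $\|Q\|\ge M/2$ on some interval of length $1/(2k^2)$, and
$$M^2\le32k^4\int_{-1}^1(1-\tau^2)\|Q(\tau)\|^2d\tau .$$

## C Proofs of Section 3

### C.1 Proof of Proposition 3.1

Suppose $\mathcal B$ is holomorphic on $\Omega_\rho$, satisfies $\|\mathcal B\|_\infty\le M$, and is real for real inputs with $t\in[T_0,T]$. By Cauchy's estimate, it is $(2M/\rho)$-Lipschitz in the sup norm on the convex set $\Omega_{\rho/2}$. Therefore
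$$\|\operatorname{Im}\mathcal B\|_\infty\le2M\rho'/\rho\quad\text{on }\Omega_{\rho'},\ \text{ for }\rho'\le\rho/2.\tag{$*$}$$

**Normalization.** Let $\|\operatorname{Im}v\|_\infty<1/\Gamma$ and write $v'=a+ib$. Then $\|b\|^2/m\le\epsilon_{\rm LN}/2$, so
$$\operatorname{Re}\big(\epsilon_{\rm LN}+v'^\top v'/m\big)\ge\epsilon_{\rm LN}/2+\|a\|^2/m\ge\|v'\|^2/m .$$
Thus LN is holomorphic there and has norm at most $\sqrt m$. Consequently all logits, values and pre-activations, as functions of $(H,t)$, are bounded by $\Gamma^{O(1)}$ on $\Omega_{1/\Gamma}$. By $(*)$, their imaginary parts are below $1/\Gamma$ on $\Omega_\rho$ for some $\rho=\Gamma^{-O(1)}$.

**Softmax.** If $|\operatorname{Im}\ell_j|\le1$ for all $j$, then $|\sum_je^{\ell_j}|\ge\cos(1)\sum_j|e^{\ell_j}|$. So the complex attention weights of each query have absolute sum at most $2$, for every $L$.

**Composition.** Each residual branch, and the output map, is now holomorphic and bounded by $\Gamma^{O(1)}$ on $\Omega_\rho$. Hence each layer is $\Gamma^{O(1)}$-Lipschitz in the sup norm on $\Omega_{\rho/2}$ and enlarges the width of the strip by a factor of at most $\Gamma^{O(1)}$. The same holds for the input map. An initial width $\Gamma^{-O(K)}$ keeps all $2K+2$ maps inside their domains, and the output is bounded by $\Gamma^{O(1)}$. ∎

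### C.2 Auxiliary Lemmas for Theorem 3.1

**Conventions.** We assume $\epsilon\le1$, since the theorems are trivial otherwise. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. The symbol $\zeta$ denotes any quantity bounded by $(Nk)^Ce^{-ck}$, and
$$a\lesssim b\quad\text{means}\quad a\le k^Cb+\zeta .$$
By (3.1), $k\ge C_0(1+\log(N/\delta))$. We choose $C_0$ last, so that each of the finitely many bounds $\zeta$ below is at most $e^{-ck/2}\le\delta/4$.

On $\Omega_{4/k}$ we have $|\sigma(t)|\ge T_0/3$. So, with $g=f/\sigma$ and $\lambda=1/\sigma$ holomorphic,
$$s_W=g-\lambda(t)x,\qquad\|g\|_\infty\le k^2,\quad|\lambda|\le k/100\qquad\text{on }\Omega_{4/k}.\tag{C.1}$$
Write $u=s_W-s$, $J=\nabla s_W$ and $A=J-J^\top$. At real points, Cauchy's estimate gives $\|Jv\|_\infty\le2k^3\|v\|_\infty$. Hence all eigenvalues of $J$ have modulus at most $2k^3$. Take a Schur decomposition $J=U(\Lambda+M)U^*$, with $\Lambda$ diagonal and $M$ strictly upper triangular. Then $M$ is the strictly upper triangular part of $U^*AU$. This gives the classical bound
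$$\|J\|_{\rm op}\le2k^3+\|A\| .\tag{C.2}$$

**Lemma C.1 (A Priori Bounds).** For every $t\ge0$, $\Pr(\|x_t\|_\infty>k)\le\epsilon^2+\zeta$. Moreover, $\mathsf{TV}(P_T,\gamma)\le\delta/2$.

*Proof.* Choose $t_1\in[T_0,T_0+1]$ with $\epsilon_{t_1}\le\epsilon$. Tweedie's formula $s(x_t,t)=-\mathbb E[Z\mid x_t]/\sqrt{\sigma(t)}$ and (2.1) give, at time $t_1$,
$$\beta x_0+\sqrt\sigma Z=x_{t_1}=f-\sigma u+\sqrt\sigma\,\mathbb E[Z\mid x_{t_1}].$$
We have $\mathbb Ee^{\|Z\|_\infty}\le4N$, and by Jensen's inequality the same holds for $\mathbb E[Z\mid x_{t_1}]$. So outside probability $\epsilon^2+\zeta$, both vectors have sup norm at most $k/20$ and $\|u\|\le1$. On this event $\|x_0\|_\infty\le e(\kappa+1+k/10)\le k/2$. Adding the noise at time $t$ proves the first claim.

The same identity gives $\mathbb E\|x_{t_1}\|^2\le9N\kappa^2$. Convexity of relative entropy yields
$$\mathsf{KL}(P_T\|\gamma)\le\tfrac12e^{-(T-t_1)}\big(\mathbb E\|x_{t_1}\|^2+N\big)\le5e^{2-T}N\kappa^2 .$$
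Pinsker's inequality and (3.1) finish the proof. ∎

**Lemma C.2 (Polynomial Approximation).** Let $G(z,\tau)$ be smooth on $\mathbb R^N\times[-1,1]$, with values in a Euclidean space and with derivatives of order at most $2$ bounded by $(Nk)^C(1+\|z\|_\infty)^3$. Suppose $G$ extends holomorphically to $\{\|z\|_\infty<4k,\ |\tau|<4\}$ with $\|G\|\le(Nk)^C$. Let $\hat G$ be its Taylor polynomial at $0$ of total degree $k$. Then, for $\tau\in[-1,1]$ and each partial derivative $\partial$ of order $0$, $1$ or $2$:

- (a) $\|\partial(G-\hat G)(z,\tau)\|\le\zeta$ for real $z$ with $\|z\|_\infty\le k+1$;
- (b) $\mathbb E\big[(1+\|Z\|^2)\|\partial(G-\hat G)(Z,\tau)\|^2\big]\le\zeta$.

*Proof.* Put $\theta=\max(\|z\|_\infty/(4k),|\tau|/4)$. Cauchy's estimate on complex lines through $0$ bounds the homogeneous part of degree $j$ by $(Nk)^C\theta^j$. So $\|G-\hat G\|\le(Nk)^C2^{-k}$ when $\theta\le1/2$. Cauchy's estimate with radius $1$ gives (a).

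The same bounds give $\|\partial\hat G\|\le(Nk)^C(2+\|z\|_\infty)^k$ for all real $z$. The event $\|Z\|_\infty>k$ therefore contributes to (b) at most
$$(Nk)^C\,\mathbb E\big[(2+|Z_1|)^{2k+8}\mathbf 1\{|Z_1|>k\}\big]\le(Nk)^Ce^{-k^2/4}.$$
Part (a) handles the complement. ∎

**Lemma C.3 (An Accurate Network Has Small Curl).** For $t\in[T_0,T]$ let
$$S_t=\{x:\ \|A(x+v,t)\|\le1\text{ whenever }\|v\|\le k^{-5/2}\}.$$
Then $\Pr(x_t\notin S_t)\lesssim\epsilon_t^2$.

*Proof.* Since $\sigma(t)\ge k^{-4}$, we may write $x_t=V+k^{-2}Z$ with $V$ independent of $Z$. Fix $V$. By (C.1), Lemma C.2 applies to $G(z)=g(V+k^{-2}z,t)$, and $\operatorname{curl}G=k^{-2}A$.

Let $u_V(z)=u(V+k^{-2}z,t)$, which lies in $L^2(\gamma)$ for almost every $V$. Since $g-u=s+\lambda x$, the field $G-u_V$ is a gradient. By (F1), so is its projection under $\Pi_k$. Hence $Q=\operatorname{curl}\hat G$ satisfies
$$Q=\operatorname{curl}\Pi_k(\hat G-G+u_V),\qquad\|Q\|_\gamma\le2\sqrt k\,\big(\|u_V\|_\gamma+\zeta\big).$$
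Let $Q^*(z)=\sup_{\|v\|\le k^{-1/2}}\|Q(z+v)\|$. Taylor's formula and repeated use of (F1) give
$$\|Q^*\|_\gamma\le\sum_{j\ge0}\frac{k^{-j/2}}{j!}\|\nabla^jQ\|_\gamma\le3\|Q\|_\gamma .$$
If $\|Z\|_\infty\le k$ and $x_t\notin S_t$, then Lemma C.2(a) gives $Q^*(Z)\ge k^{-2}/2$. Apply Chebyshev's inequality and average over $V$, using $\mathbb E\|u_V\|_\gamma^2=\epsilon_t^2$. ∎

**Windows.** A *window* is an interval $I=[t_c-h,t_c+h]\subset[T_0,T]$ with $k^{-6}/2\le h\le k^{-6}$. Fix one, and set
$$t_0=t_c-8h>0,\qquad Y=x_{t_0},\qquad\tau=(t-t_c)/h,\qquad w(t)=1-\tau^2 .$$
Write $\eta_t=\sigma(t-t_0)$, which lies in $[6h,9h]$ for $t\in I$. Given $Y=y$, the variable $x_t$ has the law of
$$\xi(y,Z,t)=\beta(t-t_0)y+\sqrt{\eta_t}\,Z .$$
Define the residual of the network by
$$\mathcal R=-\partial_ts_W+\tfrac12\Delta s_W+J(\tfrac12x+s_W)+\tfrac12s_W .$$
By (C.1) and Cauchy's estimate, $A$ and $\mathcal R$ are holomorphic on $\Omega_{2/k}$ and bounded there by $(Nk)^C(1+\|x\|_\infty)$.

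Let $y$ be real with $\|y\|_\infty\le k$, and take complex $z,\tau$ with $\|z\|_\infty<4k$ and $|\tau|<4$. Then $\operatorname{Re}\eta_t>0$, $|\eta_t|\le12h$, and
$$\|\operatorname{Im}\xi\|_\infty\le2hk+4k\sqrt{12h}<1/k .$$
So Lemma C.2 applies to $A(\xi(y,z,t),t)$ and $\mathcal R(\xi(y,z,t),t)$ as functions of $(z,\tau)$.

**Lemma C.4 (Good Starting Points).** There is a set $\mathcal Y\subset[-k,k]^N$ with $\Pr(Y\notin\mathcal Y)\lesssim\epsilon^2$ such that every $y\in\mathcal Y$ satisfies
$$\Pr\Big(\sup_{t\in I}\|J(\xi(y,Z,t),t)\|_{\rm op}>3k^3\Big)\le\zeta .$$

*Proof.* Call $t\in I$ *bad for $y$* if $\Pr(\xi(y,Z,t)\in S_t)<1/2$. A fixed $t$ is bad for $Y$ with probability at most $2\Pr(x_t\notin S_t)$. Let $\mathcal Y$ consist of the $y\in[-k,k]^N$ whose bad times have measure at most $h/(8k^2)$. Lemmas C.1 and C.3 and Markov's inequality give $\Pr(Y\notin\mathcal Y)\lesssim\epsilon^2$.

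Fix $y\in\mathcal Y$ and a time $t$ that is not bad. By (F3), outside probability $e^{-k/18}$ there is $z'$ with $\|Z-z'\|\le\sqrt k/3$ and $\xi(y,z',t)\in S_t$. Since $\sqrt{\eta_t}\cdot\sqrt k/3\le k^{-5/2}$, this gives $\|A(\xi(y,Z,t),t)\|\le1$.

By Fubini's theorem and Markov's inequality, two statements hold outside probability $\zeta$. First, $\|Z\|_\infty\le k$. Second, $\|A(\xi(y,Z,t),t)\|\le1$ except on a set of $\tau$ of measure at most $1/(4k^2)$.

Fix such a $Z$. By Lemma C.2(a), this matrix is within $\zeta$ of a polynomial $Q(\tau)$ of degree at most $k$. The interval in (F5) is longer than the exceptional set, so $\max\|Q\|\le2(1+\zeta)$. Hence $\|A\|\le3$ on all of $I$, and (C.2) concludes the proof. ∎

**Conditioning.** Let $\alpha=\Pr(Y\notin\mathcal Y)$, and suppose for the rest of this subsection that $\alpha\le1/2$. Let $q_t$ be the density of $x_t$ given $Y\in\mathcal Y$. Put $\tilde s=\nabla\log q_t$ and $\tilde u=s_W-\tilde s$. Write $\mathbb E_t$ and $\|\cdot\|_t$ for the expectation and the $L^2$ norm under $q_t$.

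Since $q_t\le p_t/(1-\alpha)$, we have $\mathsf{TV}(q_t,p_t)\le\alpha$ and $\mathsf{KL}(q_t\|p_t)\le2\alpha$. By (F4),
$$\int_I\|\tilde u\|_t^2\,dt\le2\int_I\big(\|u\|_t^2+\|s-\tilde s\|_t^2\big)dt\le4\epsilon^2+8\alpha\lesssim\epsilon^2 .\tag{C.3}$$

The density $q_t$ is a Gaussian mixture with centers in $[-k,k]^N$. So $\tilde s$ and its derivatives grow at most polynomially, which justifies the integrations by parts below. Tweedie's formulas for the posterior mean and covariance also give the crude bounds
$$\mathbb E_t\|\tilde u\|^4\le(Nk)^C,\qquad\sup_x\|\nabla\tilde u\|\le(Nk)^C\qquad(t\in I).\tag{C.4}$$
We have $\|J\|_{\rm op}\le(Nk)^C$ everywhere. Lemma C.4, (C.4) and Cauchy–Schwarz therefore yield
$$\|J\tilde u\|_t\le3k^3\|\tilde u\|_t+\zeta .\tag{C.5}$$
Let $\mathcal G=-\partial_t+\frac12\Delta+(\frac12x+\tilde s)\cdot\nabla$ be the generator of the reversed conditioned process, acting on each coordinate.

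**Lemma C.5 (Inverse Inequality for the Residual).** Let $r^2=\int_Iw\|\mathcal R\|_t^2\,dt$. For every $t\in I$,
$$\|\mathcal R\|_t+\|\nabla\mathcal R\|_t+\|\mathcal G\mathcal R\|_t\lesssim r .$$

*Proof.* Fix $y\in\mathcal Y$ and let $G=\mathcal R(\xi(y,z,t),t)$. Let $\mathcal G^y$ be $\mathcal G$ with $\tilde s$ replaced by $-z/\sqrt{\eta_t}$. Since $\partial_t\xi=-\xi/2+z/(2\sqrt{\eta_t})$, the chain rule gives
$$\nabla\mathcal R=\eta_t^{-1/2}\nabla_zG,\qquad\mathcal G^y\mathcal R=-\frac1h\partial_\tau G+\frac1{2\eta_t}(\Delta_z-z\cdot\nabla_z)G .$$
View $\hat G$ as a polynomial in $\tau$ with values in $L^2(\gamma)$, and let $M=\max_\tau\|\hat G\|_\gamma$. By (F1) and (F5), each of $\nabla_z\hat G$, $\partial_\tau\hat G$ and $(\Delta_z-z\cdot\nabla_z)\hat G$ has norm at most $k^2M$. By Lemma C.2(b), replacing $\hat G$ with $G$ costs $\zeta$. The last inequality of (F5) now gives
$$\|G\|_\gamma^2+\|\nabla\mathcal R\|_\gamma^2+\|\mathcal G^y\mathcal R\|_\gamma^2\lesssim M^2\lesssim\int_Iw\|G\|_\gamma^2\,dt .$$
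Average over $y$ under the conditioned law. Under this law, Tweedie's formula shows that $\mathcal G\mathcal R$ is the conditional expectation of $\mathcal G^Y\mathcal R$ given $x_t$. Jensen's inequality finishes the proof. ∎

**Lemma C.6 (Score Accuracy Implies Jacobian Accuracy).** We have $\int_Iw\|\nabla\tilde u\|_t^2\,dt\lesssim\epsilon^2$.

*Proof.* The Fokker–Planck equation gives
$$\partial_t\log q_t=\tfrac12\big(N+x\cdot\tilde s+\operatorname{div}\tilde s+\|\tilde s\|^2\big).$$
Its gradient is the identity $\mathcal G\tilde s=-\frac12\tilde s$. By the definition of $\mathcal R$, we have $\mathcal Gs_W=\mathcal R-J\tilde u-\frac12s_W$. Subtracting,
$$\mathcal G\tilde u=\mathcal R-J\tilde u-\tfrac12\tilde u .\tag{C.6}$$
For a scalar function $\chi$, the Fokker–Planck equation and $\mathbb E_t[\tilde s\cdot\nabla\chi]=-\mathbb E_t\Delta\chi$ give $\mathbb E_t\mathcal G\chi=-\frac d{dt}\mathbb E_t\chi$. Take $\chi=\tilde u\cdot\psi$ and integrate against $w$, which vanishes at both ends of $I$:
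$$\int_Iw\,\mathbb E_t\big[\psi\cdot\mathcal G\tilde u+\tilde u\cdot\mathcal G\psi+\langle\nabla\tilde u,\nabla\psi\rangle\big]dt=\int_Iw'\,\mathbb E_t[\tilde u\cdot\psi]\,dt .\tag{C.7}$$
Let $a^2=\int_I\|\tilde u\|_t^2dt$ and $b^2=\int_Iw\|\nabla\tilde u\|_t^2dt$. Note that $|w'|\le4k^6$. Also $a,b,r\le(Nk)^C$, so their products with $\zeta$ are again of type $\zeta$.

**Step 1: Test against $\tilde u$.** With $\psi=\tilde u$, equations (C.5)–(C.7) give
$$b^2=\int_Iw'\|\tilde u\|_t^2\,dt-2\int_Iw\,\mathbb E_t\big[\tilde u\cdot(\mathcal R-J\tilde u-\tfrac12\tilde u)\big]dt\lesssim a^2+ar .$$

**Step 2: Test against $\mathcal R$.** With $\psi=\mathcal R$ they give
$$r^2=\int_Iw'\,\mathbb E_t[\tilde u\cdot\mathcal R]\,dt+\int_Iw\,\mathbb E_t\big[\mathcal R\cdot(J\tilde u+\tfrac12\tilde u)-\tilde u\cdot\mathcal G\mathcal R-\langle\nabla\tilde u,\nabla\mathcal R\rangle\big]dt .$$
By Lemma C.5 and Cauchy–Schwarz, $r^2\lesssim(a+b)r$. Hence $r\lesssim a+b$.

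**Step 3: Close the estimate.** Substituting into Step 1 gives $b^2\lesssim a^2+ab$, so $b\lesssim a$. Finally, $a\lesssim\epsilon$ by (C.3). ∎

### C.3 Main Proof of Theorem 3.1

The field $v_W$ is smooth and globally Lipschitz, so its flow consists of diffeomorphisms. Fix a window $I=[t_-,t_+]$ and let $\Phi_t$ be the flow from $t_+$ to $t$. We claim that
$$\mathsf{TV}\big((\Phi_{t_-})_\sharp P_{t_+},P_{t_-}\big)\lesssim\epsilon .\tag{C.8}$$
If $\alpha>1/2$, this holds because $1\le2\alpha\lesssim\epsilon$. Otherwise we replace $P_t$ by $q_t$ at both ends, at a cost of $2\alpha\lesssim\epsilon$.

The Fokker–Planck equation gives $\partial_tq_t+\operatorname{div}(q_tv_W)=-\frac12\operatorname{div}(q_t\tilde u)$. By Liouville's formula,
$$\frac d{dt}\big[q_t(\Phi_t)\det\nabla\Phi_t\big]=-\tfrac12\operatorname{div}(q_t\tilde u)(\Phi_t)\,\det\nabla\Phi_t .$$
Integrating in time and space,
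$$\mathsf{TV}\big((\Phi_{t_-})_\sharp q_{t_+},q_{t_-}\big)\le\tfrac14\int_I\|\operatorname{div}(q_t\tilde u)\|_{L^1(dx)}\,dt .$$
Write $q_t$ as a mixture over $y\in\mathcal Y$ and apply (F2) to each component:
$$\|\operatorname{div}(q_t\tilde u)\|_{L^1(dx)}\le\mathbb E\Big[\big|\operatorname{div}\tilde u-\eta_t^{-1/2}Z\cdot\tilde u\big|\ \Big|\ Y\in\mathcal Y\Big]\le\eta_t^{-1/2}\|\tilde u\|_t+\|\nabla\tilde u\|_t .$$
By (C.3), the integral of the first term is $\lesssim\epsilon$. For the second term we split $I$.

- The set $\{w<e^{-k}\}$ has length at most $2he^{-k}$. By (C.4) it contributes $\zeta$.
- On the complement, $\int w^{-1}dt\le Chk$. By Cauchy–Schwarz and Lemma C.6, its contribution is $\lesssim\epsilon$.

This proves (C.8).

Partition $[T_0,T]$ into at most $k^7$ windows. Applying a common map does not increase total variation, so the errors (C.8) add. By Lemma C.1, starting from $\gamma$ instead of $P_T$ adds at most $\delta/2$. The total is at most $k^C\epsilon+\zeta+\delta/2\le k^C\epsilon+\delta$. ∎

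### C.4 Proof of Proposition 3.2

Let $a=(\log L)/L$ and $f(x,t)_i=\vartheta(x_i)$, where
$$\vartheta(v)=-(v+2a)_++2(v+a)_+-2(v-a)_++(v-2a)_+ .$$
This function is $1$-Lipschitz, equals $v$ on $[-a,a]$, vanishes outside $[-2a,2a]$, and satisfies $|\vartheta|\le a$. The exact denoiser is $0$, so $\epsilon^2=O(TLa^3)$.

The flow acts on each coordinate separately. On $[-a,a]$ we have $s_W=0$, so (2.2) reads $\dot y=-y/2$ there. Hence a generated coordinate lies in $[-a,a]$ exactly when its initial value has modulus at most $ae^{-(T-1)/2}$. This has probability at most $0.3a$. Under $P_{T_0}$, a coordinate lies in $[-a,a]$ with probability at least $0.7a$ for large $L$.

The number of such coordinates is binomial under both laws. Its mean is at most $0.3\log L$ in one case and at least $0.7\log L$ in the other. By Chebyshev's inequality, the threshold $0.5\log L$ separates the laws with probability tending to $1$. ∎

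## D Proofs of Section 4

### D.1 Proof of Theorem 4.1

There are at most $2Tk^4\le k^5$ steps, with $k^2$ evaluations each. Fix one step. Let $\Psi=\Psi_t$, and let $\Phi$ be the exact flow from $t$ to $t-\mu$.

**Step 1: Pointwise error.** By (C.1), on $\Omega_{3/k}\cap\{\|x\|_\infty\le2k\}$ the field $v_W$ is bounded by $k^2$ and is $k^3$-Lipschitz in $x$, both in the sup norm. Take a complex initial point with $\|\operatorname{Re}x\|_\infty<k+1$ and $\|\operatorname{Im}x\|_\infty<1/k$.

By Picard's theorem, the exact solution $y(\theta)$ at time $t-\mu\theta$ is holomorphic for $|\theta|<10$ and stays within $10k^{-2}$ of $x$. Thus $v_W(y(\theta),t-\mu\theta)$ is within $\zeta$ of a polynomial of degree $k-1$ on $[0,1]$. Chebyshev interpolation has sup-norm operator norm at most $C\log k$, so the interpolation error is also at most $\zeta$.

The iterates $y^j$ stay within $C\mu k^2\log k\le1/k$ of $x$. The iteration has Lipschitz constant $C\mu k^3\log k\le1/2$. Hence
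$$\sup_\theta\|y^{j+1}-y\|_\infty\le\tfrac12\sup_\theta\|y^j-y\|_\infty+\zeta ,$$
and so $\|\Psi(x)-\Phi(x)\|_\infty\le\zeta$.

**Step 2: Total variation error.** The same field bounds show that $\Phi^{-1}$ is holomorphic and $2$-Lipschitz on $\{\|\operatorname{Re}x\|_\infty<k+2,\ \|\operatorname{Im}x\|_\infty<2/k\}$. So $\Xi=\Phi^{-1}\circ\Psi$ is holomorphic and within $\zeta$ of the identity on the domain of Step 1. By Cauchy's estimate, $\|\nabla\Xi-I\|\le\zeta$ on the cube $\mathcal Q=[-k,k]^N$. Therefore $\Xi$ is injective on $\mathcal Q$, and $\det\nabla\Xi\ge1-\zeta$ there.

Let $m=\min\{p_t,\ (p_t\circ\Xi)\det\nabla\Xi\}$ on $\mathcal Q$. Both $\Xi_\sharp P_t$ and $P_t$ dominate the measure $\Xi_\sharp(m\mathbf 1_{\mathcal Q}\,dx)$. The function $\log p_t(x)+\|x\|^2/(2\sigma(t))$ is convex, so
$$p_t(x+v)\ge p_t(x)\exp\big(-\|s(x,t)\|\|v\|-\|v\|^2/(2\sigma(t))\big).$$
Hence $m\ge p_t\,(1-\zeta(1+\|s\|))$. Since $\mathbb E\|s\|\le\sqrt{N/\sigma(t)}$, Lemma C.1 gives
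$$\mathsf{TV}(\Psi_\sharp P_t,\Phi_\sharp P_t)=\mathsf{TV}(\Xi_\sharp P_t,P_t)\le1-\int_{\mathcal Q}m\le\epsilon^2+\zeta .$$
Split the step into windows and apply (C.8). This gives $\mathsf{TV}(\Psi_\sharp P_t,P_{t-\mu})\lesssim\epsilon$. Summing over steps and adding the initialization error gives $k^C\epsilon+3\delta/4$, which proves part 1.

**Step 3: Inexact evaluations.** By the contraction in Step 1, evaluation errors of size $\nu^2$ change $\Psi(x)$ by at most $\nu^2$ per coordinate for $x\in\mathcal Q$. After the noise is added, this changes the law by at most $\sqrt N\nu$. Inputs outside $\mathcal Q$ have $P_t$-probability at most $\epsilon^2+\zeta$.

The law $P_{t-\mu}$ is a mixture of Gaussians with variance at least $1/k$, so the added noise changes it by at most $\sqrt{Nk}\,\nu$. Over $k^5$ steps, the terms involving $\nu$ total at most $2\delta k^{-3/2}\le\delta/4$. This proves part 2. ∎

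### D.2 Proof of Proposition 4.1

**Part 1.** Here $k=L^{o(1)}$, and a direct forward pass takes $L^{2+o(1)}$ time. Apply part 1 of Theorem 4.1.

**Part 2.** Alman and Song [17] compute a softmax attention head with dimension $O(\log L)$ and entries $o(\sqrt{\log L})$, to any entrywise accuracy $1/\mathrm{poly}(L)$, in $L^{1+o(1)}$ time. By Appendix C.1, later layers amplify this error by at most $\Gamma^{O(K)}$. Since $\nu\ge1/\mathrm{poly}(L)$, part 2 of Theorem 4.1 applies.

**Part 3.** Given $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^{c'\log n}$, Orthogonal Vectors asks whether some $\langle a_i,b_j\rangle$ is zero. Under SETH, for every $q>0$ there is $c'$ for which no $O(n^{2-q})$-time algorithm solves it [21].

Set $L=n+1$ and $d=1$. Put $a_L=b_L=0$, $\chi_L=0$, and $\chi_i=1$ for $i\le n$. Use RMSNorm with $\epsilon_{\rm LN}=1$, and set $W_{\rm in}$ and the feed-forward branch to zero. Let column $i$ of $E$ be $(2a_i-1,\,2b_i-1,\,2\chi_i-1,\,0)$.

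All columns have the same norm, so $a_i$, $b_i$ and $\chi_i$ are fixed linear functions of column $i$ of $\bar H$. One head can therefore use the values $\chi_j$ and the logits
$$-4\log L\cdot\big(\langle a_i,b_j\rangle+(1-\chi_j)/2\big),$$
and write its output $o_i\in[0,1]$ into the last channel. For $i\le n$, we have $o_i\ge1/2$ if $a_i$ is orthogonal to one of $b_1,\dots,b_n$. Otherwise $o_i\le1/L$.

The final normalization multiplies $o_i$ by a factor in $[1/\sqrt2,1]$. Let $W_{\rm out}$ read this channel with weight $\beta(t)\log L$. Then $f=\beta(t)x^\star$ for a fixed vector $x^\star$, with $x^\star_i\ge(\log L)/3$ in the first case and $x_i^\star\le1$ in the second. This network has $\Gamma=O(\log L)$, and it is the exact denoiser of the point mass at $x^\star$.

With probability $1-o(1)$, a sample from $P_1$ is within $O(\sqrt{\log L})$ of $e^{-1/2}x^\star$ in every coordinate. Testing whether one of its first $n$ coordinates exceeds $(\log L)/10$ decides the instance. A sampler with error $1/4$ would thus solve Orthogonal Vectors with probability $3/4-o(1)$. ∎
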